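\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newcommand{\ind}{\perp\!\!\!\perp}
\newcommand{\D}{\mathsf{D}}
\newcommand{\Pn}{\mathbb{P}_n}
\newcommand{\Mh}{\mathcal{M}_{\mathrm{het}}}
\newcommand{\Ma}{\mathcal{M}_{\mathrm{add}}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\TV}{TV}
\DeclareMathOperator{\van}{van}

\title{Sharp Limits on Identification and Inference with an Invalid Instrumental Variable in Location-Shift Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An instrument with a direct effect on the outcome can identify the average treatment effect if it acts additively on the mean of the treatment and changes its variance. We determine the cost of removing these two conditions. We assume a relevant, conditionally randomized binary instrument with overlap, and treatment and direct effects that shift the location of the outcome distribution. For a treatment with $K$ levels and a linear effect, at most $2K-1$ effects per covariate stratum are compatible with the data, whatever the selection mechanism, and a random matrix construction realizes any $2K-1$ prescribed values. Each compatible effect has a multiplicity $m$, and it is compatible with additivity exactly when $m\ge2$. Without covariates it can be localized at rate $n^{-1/(2m)}$, and no faster if the outcome contains Gaussian noise. We then consider a binary treatment, continuous covariates, uniform overlap, relevance and moment bounds, and nuisance regressions learned with a known error bound $\epsilon\ge n^{-1/2}$. The rate $n^{-1/2}+\epsilon^2$ is attainable under additivity and strong heteroscedasticity. If additivity is not assumed, the optimal length of honest confidence intervals is of order $n^{-1/4}+\epsilon$ at regular Gaussian-noise laws where additivity is in fact true. If heteroscedasticity is dropped instead, the average effect remains identified, and for polynomially small $\epsilon$ its minimax rate is $n^{-1/6}+\epsilon^{1/2}$.
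\end{abstract}

\noindent\textbf{Keywords:} Average treatment effect, Exclusion restriction, Heteroscedasticity, Instrumental variable, Minimax lower bound

\section{Introduction}

Instrumental variable (IV) methods handle unmeasured confounding at the price of an exclusion restriction. That restriction fails, for instance, when participants in an unblinded trial respond to their assignment as well as to the treatment they take. One remedy extracts the treatment effect from the way the IV changes the variance of the treatment \citep{rigobon,lewbel,genius,ye}; \citet{kang} review this and other approaches. \citet{sun} carried the idea to the population average treatment effect (ATE) with nonparametric covariate adjustment, and obtained efficient, multiply robust and machine learning estimators.

Besides a model for the outcome mean, their argument needs two conditions on treatment selection. \emph{Additivity} says that the effect of the IV on the mean treatment does not vary with the unmeasured confounder. It generally fails under logistic or probit selection. \emph{Heteroscedasticity} says that the IV changes the treatment variance. For a binary treatment it fails whenever equal fractions of the two arms cross over, however strong the IV is.

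We ask how far these conditions can be removed. If only the outcome mean is modeled, neither can simply be deleted (Example~\ref{ex:mean}). We therefore strengthen the outcome model and suppose that the treatment and the IV shift the conditional distribution of the outcome without changing its shape. This holds in the simulation design of \citet{sun} and in linear models whose error is independent of the IV. Lower bounds in this smaller model also apply to the mean model.

Our first contribution concerns identification with no model for selection. For a relevant binary IV with overlap and a $K$-level treatment with a linear effect, the number of compatible effects in a stratum, counted with multiplicity, is at most an observable integer $r\le2K-1$. For every such distribution of the IV and treatment, every configuration of $r$ effects occurs. The examples come from the Harish-Chandra--Itzykson--Zuber integral. Additivity turns out to be the condition for a multiple solution. Without covariates and with Gaussian noise, multiplicity $m$ gives the exact local rate $n^{-1/(2m)}$. The laws considered by \citet{sun} are thus singular points of the larger problem.

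Our second contribution is a pair of matching upper and lower bounds for the ATE of a binary treatment when the nuisance regressions are learned with error $\epsilon$. They are summarized in Table~\ref{tab}. We use the structure-agnostic formulation of \citet{bkw} and \citet{jin}, whose rates for regular functionals are of second order in the nuisance errors. Here the optimal dependence is $\epsilon$ or $\epsilon^{1/2}$.

\begin{table}[ht]
\centering\small
\caption{Binary treatment under Assumptions~\ref{as:rand}--\ref{as:rel}. The rates require the conditions of Theorems~\ref{th:het} and~\ref{th:add}. Interval length is evaluated at Gaussian-noise laws where additivity is true.}\label{tab}
\medskip
\begin{tabular}{lll}
\toprule
 & Additivity assumed & Additivity not assumed\\
\midrule
Heteroscedasticity & ATE identified & At most two effects per stratum\\
assumed & Error $O(n^{-1/2}+\epsilon^2)$ & Optimal length $\asymp n^{-1/4}+\epsilon$\\[5pt]
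Heteroscedasticity & ATE identified & At most three effects per stratum\\
not assumed & Minimax error $\asymp n^{-1/6}+\epsilon^{1/2}$ & Any three values can occur\\
\bottomrule
\end{tabular}
\end{table}

Section~\ref{sec:pre} sets out the model and the identification results. Section~\ref{sec:local} treats inference without covariates and compares the results with earlier work. Section~\ref{sec:ml} adds covariates and machine learning, and Section~\ref{sec:dis} discusses limitations. Proofs are in the Appendix.

\section{Preliminaries}\label{sec:pre}

We observe $n$ independent copies of $O=(Y,A,Z,X)$. The outcome $Y$ is real, the IV $Z$ is binary, $X$ holds the covariates, and the treatment $A$ takes $K\ge2$ real values, which are $0$ and $1$ in the binary case. Let $U$ be an unmeasured confounder and let $Y(z,a)$ be potential outcomes, with $Y=Y(Z,A)$. The first assumption is that of \citet{sun}.

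\begin{assumption}\label{as:rand}
For all $(z,a)$, $Y(z,a)\ind A\mid Z=z,X,U$ and $Y(z,a)\ind Z\mid X,U$. Also $Z\ind U\mid X$.
\end{assumption}

\begin{assumption}\label{as:shift}
For some functions $\beta$ and $\theta$, the conditional law of $Y(z,a)-\beta(X)a-\theta(X)z$ given $(X,U)$ does not depend on $(z,a)$.
\end{assumption}

\begin{assumption}\label{as:rel}
For almost every $x$, all $2K$ values of $(Z,A)$ have positive probability given $X=x$, and $A$ and $Z$ are dependent given $X=x$.
\end{assumption}

The direct effect $\theta$ is unrestricted. The target is $\gamma=E\{\beta(X)\}$, assumed to exist, which is the ATE when $A$ is binary. We write $\D$ for the difference between arms within a stratum. For example, $\D E(Y)=E(Y\mid Z=1,X)-E(Y\mid Z=0,X)$. Put $\mu_z(x)=E(A\mid Z=z,X=x)$, $\delta=\mu_1-\mu_0$ and $\Delta_2=\D\Var(A)$. The two conditions under study are
\begin{gather}
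E(A\mid Z=1,X,U)-E(A\mid Z=0,X,U)=\delta(X)\quad\text{almost surely},\tag{Add}\label{add}\\
\Delta_2(X)\ne0\quad\text{almost surely}.\tag{Het}\label{het}
\end{gather}
For binary $A$ we have $\Delta_2=\delta(1-\mu_0-\mu_1)$. \citet{sun} impose both conditions, require Assumption~\ref{as:shift} only for the conditional mean, and show that $\beta$ equals
\[
\beta_G=\D\Cov(A,Y)/\Delta_2 .
\]
Their mean model needs both conditions.

\begin{example}\label{ex:mean}
Let $A$ be binary, let there be no covariates, and let $Y$ be standard normal and independent of $(A,Z)$. Put $w=A-\mu_Z$. For $|\kappa|\le1/2$, define $U\in\{-1,1\}$ by
\[
E(U\mid Y,A,Z)=\kappa w+(1-\kappa^2w^2)\operatorname{sign}(Y)/4 .
\]
Then $U\ind Z$. With $\ell=E|Y|/4$, Bayes' rule gives
\[
E(Y\mid A,Z,U)=\ell U-\ell\kappa(A-\mu_Z),\qquad E(A\mid Z,U)=\mu_Z+\kappa U\Var(A\mid Z).
\]
Given $U$, draw $Y(z,a)$ from the law of $Y$ given $(Z=z,A=a,U)$, independently of $(A,Z)$. Assumption~\ref{as:rand} and the mean model hold, and the effect $-\ell\kappa$ ranges over an interval while the observed law stays fixed. If the two treatment variances differ, \eqref{het} holds. If they agree, \eqref{add} holds.
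\end{example}

Let $\xi=Y-\beta(X)A-\theta(X)Z$. Under Assumptions~\ref{as:rand} and~\ref{as:shift} we have $\xi\ind(A,Z)\mid X,U$, and hence $(\xi,U)\ind Z\mid X$. It follows that
\begin{equation}\label{eq:ind}
\xi\ind Z\mid X,
\end{equation}
and, by averaging over $U$ given $(X,\xi)$, that \eqref{add} implies
\begin{equation}\label{eq:addobs}
E(A\mid Z=1,X,\xi)-E(A\mid Z=0,X,\xi)=\delta(X).
\end{equation}
Conversely, suppose that an observed law and a pair $(\beta,\theta)$ satisfy \eqref{eq:ind}. Setting $U=\xi$ and $Y(z,a)=\beta(X)a+\theta(X)z+U$ gives a causal model satisfying Assumptions~\ref{as:rand} and~\ref{as:shift}, and this model satisfies \eqref{add} if \eqref{eq:addobs} holds. We use this converse to turn observed laws into causal models.

A causal model has \emph{Gaussian noise} if $\xi=\xi_y(X,U)+N$ for some function $\xi_y$, where $N$ is standard normal and independent of $(A,Z,X,U)$. This property is used only in lower bounds.

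\subsection{Identification without a treatment model}

Fix a stratum and suppress $X$. Let $V=A-\delta Z$, which has the same mean in both arms, and define
\[
r=\min\{j\ge1:\D E(V^j)\ne0\}.
\]
Call $b$ \emph{compatible} if $\xi_b=Y-bA-\vartheta Z$ is independent of $Z$ for some $\vartheta$. We show in the Appendix that $\vartheta$ is then unique. By the converse above, the set $\mathcal B$ of compatible values is the identified set for $\beta$ under Assumptions~\ref{as:rand} and~\ref{as:shift}. The \emph{multiplicity} of $b\in\mathcal B$ is
\[
m(b)=\min\{j\ge1: E(V^j\mid\xi_b,Z=1)\ne E(V^j\mid \xi_b,Z=0)\text{ with positive probability}\}.
\]
Thus $m(b)\ge2$ if and only if \eqref{eq:addobs} holds at $b$.

\begin{theorem}\label{th:id}
Suppose that Assumption~\ref{as:rel} holds.
\begin{itemize}
\item[(i)] We have $2\le r\le2K-1$, and $r=2$ exactly when \eqref{het} holds. For every set of $K$ treatment levels, some law of $(A,Z)$ has $r=2K-1$.
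\item[(ii)] For every outcome distribution, $\sum_{b\in\mathcal B}m(b)\le r$.
\item[(iii)] Fix the law of $(A,Z)$, distinct real numbers $b_1,\dots,b_k$, and positive integers $m_1,\dots,m_k$ with sum $r$. There is a bounded outcome $Y$ for which $\mathcal B=\{b_1,\dots,b_k\}$ and $m(b_j)=m_j$ for all $j$.
\end{itemize}
\end{theorem}

Part (ii) needs no moments or smoothness of $Y$. The outcome in part (iii) has the form $-\tr(BW\Lambda W^*)$. Here $B$ is the diagonal matrix of the prescribed effects, $W$ is a uniformly distributed unitary matrix, and $\Lambda$ is a random diagonal matrix whose law depends on $(A,Z)$.

\begin{corollary}\label{cor}
Let $A$ be binary and let Assumptions~\ref{as:rand}--\ref{as:rel} hold.
\begin{itemize}
\item[(i)] At most three values of $\beta(x)$ are compatible with the data in a stratum, and at most two under \eqref{het}.
\item[(ii)] If \eqref{add} is assumed, the ATE is identified whether or not \eqref{het} holds.
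\item[(iii)] If \eqref{het} and \eqref{add} are true, the ATE is identified without assuming \eqref{add}.
\end{itemize}
\end{corollary}

Indeed, $r\le3$ leaves room for only one effect of multiplicity at least two, and one such effect exhausts $r=2$. Part (ii) is special to binary treatments. For $K\ge3$, Theorem~\ref{th:id} gives a law with two effects of multiplicities $2$ and $2K-3$, and both are compatible with \eqref{add}.

\section{Inference without covariates}\label{sec:local}

Fix $\alpha\in(0,1/2)$. A confidence set is \emph{honest} over a class of causal models if it covers the true effect with probability at least $1-\alpha$ in each of them. In this section there are no covariates, and the class consists of all models satisfying Assumptions~\ref{as:rand}--\ref{as:rel}. We invert a test of independence, as do \citet{ir} and \citet{hsic}.

\medskip
\noindent\emph{Procedure 1.} Let $n_z$ be the size of arm $z$. Let $\hat d(b,\vartheta)$ be the Kolmogorov distance between the empirical distributions of $Y-bA-\vartheta Z$ in the two arms. Report
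\[
\mathcal C_n=\Big\{b:\ \hat d(b,\vartheta)\le\sum_{z=0,1}\{\log(4/\alpha)/(2n_z)\}^{1/2}\text{ for some }\vartheta\Big\},
\]
with $\mathcal C_n=\mathbb R$ if an arm is empty.

\begin{theorem}\label{th:local}
Fix a model without covariates that satisfies Assumptions~\ref{as:rand}--\ref{as:rel}.
\begin{itemize}
\item[(i)] The set $\mathcal C_n$ is honest. For every $\tau>0$ there is a constant $C$ such that, for all large $n$, with probability at least $1-\tau$,
\[
\mathcal C_n\subset\bigcup_{b\in\mathcal B}\big[\,b-Cn^{-1/\{2m(b)\}},\ b+Cn^{-1/\{2m(b)\}}\big].
\]
\item[(ii)] If the model has Gaussian noise, there is a constant $c>0$ such that, for all $n$ and each $|u|\le cn^{-1/\{2m(\beta)\}}$, every honest set contains $\beta+u$ with probability at least $1-2\alpha$.
\end{itemize}
\end{theorem}

Procedure 1 therefore attains the optimal local rate without knowledge of the multiplicity. The rate is $n^{-1/2}$ when \eqref{eq:addobs} is false, and $n^{-1/4}$ when \eqref{add} and \eqref{het} are both true. The slowest rate is $n^{-1/(4K-2)}$. It occurs, for example, when $r=2K-1$ and $Y$ is Gaussian noise independent of $(A,Z)$.

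\subsection{Comparison with existing results}

It is well known that independence can identify more than uncorrelatedness. \citet{poirier} studies efficient estimation under independence restrictions, and \citet{hsic} prove consistency when the restriction has a unique solution. Theorems~\ref{th:id} and~\ref{th:local} determine, for a binary IV with a direct effect, how far uniqueness and the $\sqrt n$ rate can fail. \citet{misteri} identify the effect through heteroscedasticity of the outcome, together with a homogeneity restriction on selection bias.

The closest identification results we know are those of \citet{kivva} for two environments. They use a ratio of moments at the first order at which the treatment distributions differ. Like \citet{rigobon}, they also obtain two candidates from a quadratic equation. Their treatment equation is linear in the confounder with an independent error, which excludes a confounded binary treatment, whereas Theorem~\ref{th:id} has no treatment equation.

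Rates of the form $n^{-1/(2m)}$ are familiar from parametric models with singular information \citep{rotnitzky} and from moment conditions with a degenerate Jacobian \citep{dovonon}. What we add is the location and order of the singularities in the invalid IV model. The exponent $1/(4K-2)$ also governs $K$-component Gaussian location mixtures \citep{hk,wy}, because two distinct laws with $K$ atoms each can share $2K-2$ moments and no more.

\section{Inference with machine-learned nuisance parameters}\label{sec:ml}

From now on $A$ is binary and $X$ has a fixed atomless law. The upper bounds do not use this law, and the lower bounds allow it to be known. For constants $c_0>0$ and $M<\infty$, we require that almost surely
\begin{equation}\label{eq:reg}
\min_{z,a}P(Z=z,A=a\mid X)\ge c_0,\qquad|\delta(X)|\ge c_0,\qquad E(Y^6\mid X)\le M .
\end{equation}
Among the causal models satisfying Assumptions~\ref{as:rand}--\ref{as:rel} and \eqref{eq:reg}, we consider two classes:
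\begin{description}
\item[$\Mh$:] $|\Delta_2(X)|\ge c_0$ almost surely, and \eqref{add} is not assumed;
\item[$\Ma$:] \eqref{add} holds, and \eqref{het} is not assumed.
\end{description}

The nuisance parameter is the regression $\eta(x)=E(T\mid X=x)$, where $T\in\mathbb R^{16}$ has entries $1(Z=z,A=a)Y^j$ for $z,a\in\{0,1\}$ and $0\le j\le3$. A learner $\hat\eta$ has been trained on separate data and is treated as fixed. For either class $\mathcal M$, let $\mathcal M(\hat\eta,\epsilon)$ consist of its members with $E|\hat\eta(X)-\eta(X)|^2\le\epsilon^2$. Procedures may use $\epsilon$, $c_0$ and $M$.

\begin{lemma}\label{lem:roots}
There are smooth, compactly supported functions $f_1,f_2,g_1,g_2,g_3$ on $\mathbb R^{16}$, depending only on $(c_0,M)$, such that the following hold almost surely at $X$. In $\Mh$,
\[
f_1(\eta)=\beta_G,\qquad f_2(\eta)=\beta_G^2-\D\Var(Y)/\Delta_2=(\beta-\beta_G)^2,
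\]
and $\beta=\beta_G$ if \eqref{add} also holds. In $\Ma$,
\[
g_2(\eta)=\{\beta-g_1(\eta)\}^2,\qquad g_3(\eta)=\{\beta-g_1(\eta)\}^3 .
\]
\end{lemma}

In particular, the size of the bias of $\beta_G$ is identified in $\Mh$ under arbitrary selection. By Theorem~\ref{th:id}(iii), its sign need not be. For each function $g$ in the lemma, with gradient $\dot g$, define the one-step correction
\[
\tilde g(O)=g\{\hat\eta(X)\}+\dot g\{\hat\eta(X)\}^{\top}\{T-\hat\eta(X)\}.
\]
With $\Pn$ denoting the sample mean, $\Pn\tilde f_1$ is a debiased machine learning estimator \citep{dml} of the functional of \citet{sun}. Its error is $O(\varrho)$, where $\varrho=n^{-1/2}+\epsilon^2$.

\subsection{Confidence intervals without additivity}

\begin{theorem}\label{th:het}
Let $n^{-1/2}\le\epsilon\le1$.
\begin{itemize}
\item[(i)] There are constants $C$ and $C'$, depending only on $(c_0,M,\alpha)$, such that for every $\hat\eta$ the interval
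\[
\Pn\tilde f_1\pm\big[C\varrho+\{(\Pn\tilde f_2)_++C\varrho\}^{1/2}\big]
\]
is honest for $\gamma$ over $\Mh(\hat\eta,\epsilon)$. On this class its expected length is at most
\[
2\big[E\{\beta(X)-\beta_G(X)\}^2\big]^{1/2}+C'(n^{-1/4}+\epsilon).
\]
The first term is zero whenever \eqref{add} is true.
\item[(ii)] Let $P_0$ be any model that satisfies \eqref{add}, has Gaussian noise and bounded $\beta,\theta,\xi_y$, and belongs to $\Mh$ for some constants $c_0'>c_0$ and $M'<M$. Let $\hat\eta$ be its true regression function. Every interval that is honest over $\Mh(\hat\eta,\epsilon)$ has expected length at least $c(n^{-1/4}+\epsilon)$ under $P_0$, where $c>0$ does not depend on $n$ or $\epsilon$.
\end{itemize}
\end{theorem}

The lower bound holds at each such $P_0$, including the simulation design of \citet{sun}. No preliminary test of additivity can therefore restore honest intervals of length $O(n^{-1/2})$. Nor can any form of debiasing make the length of second order in $\epsilon$.

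\subsection{Minimax estimation without heteroscedasticity}

In $\Ma$, Lemma~\ref{lem:roots} gives $\beta=g_1+g_3/g_2$ wherever $g_2\ne0$. We debias the numerator and regularize the denominator.

\medskip
\noindent\emph{Procedure 2.} Put $h=n^{-1/6}+\epsilon^{1/2}$ and report
\[
\hat\gamma=\Pn\left[\tilde g_1(O)+\frac{\tilde g_3(O)}{g_2\{\hat\eta(X)\}_++h^2}\right].
\]

\begin{theorem}\label{th:add}
\begin{itemize}
\item[(i)] For every $\hat\eta$ and $\epsilon\le1$, the root mean squared error of $\hat\gamma$ on $\Ma(\hat\eta,\epsilon)$ is at most $C(n^{-1/6}+\epsilon^{1/2})$, where $C$ depends only on $(c_0,M)$.
\item[(ii)] Let $c_0<1/8$, $M>15$ and $0<\zeta\le1/2$. There is a constant $c>0$, depending only on $(c_0,M,\zeta)$, such that for $n^{-1/2}\le\epsilon\le n^{-\zeta}$,
\[
\sup_{\hat\eta}\ \inf_{\check\gamma}\ \sup_{\Ma(\hat\eta,\epsilon)}E|\check\gamma-\gamma|\ge c(n^{-1/6}+\epsilon^{1/2}),
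\]
where the infimum is over all estimators. The bound persists if the class is restricted to models that have Gaussian noise and satisfy \eqref{het}, with no lower bound on $|\Delta_2|$.
\end{itemize}
\end{theorem}

The learner must thus reach accuracy $n^{-1/3}$ before its error stops affecting the rate. At the customary accuracy $n^{-1/4}$, the minimax rate is $n^{-1/8}$. The lower bound rests on the following family.

\begin{example}\label{ex:cusp}
Let $Z\in\{0,1\}$ and $U\in\{-1,1\}$ be independent and uniform, and let
\[
P(A=1\mid Z,U)=\tfrac14+\tfrac12Z+\tfrac3{16}U,\qquad \Gamma=A-\tfrac14-\tfrac12Z-U,\qquad Y=s\Gamma+N,
\]
with independent standard normal $N$. Call this model $P_s$. It has effect $s$, satisfies \eqref{add}, and has $(\mu_0,\mu_1)=(1/4,3/4)$. Bayes' rule gives $E(U\mid A,Z)=A-\mu_Z$, so $E(\Gamma\mid A,Z)=0$. The first three moments of $Y$ given $(A,Z)$ are therefore
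\begin{equation}\label{eq:cusp}
0,\qquad 1+s^2E(\Gamma^2\mid A,Z),\qquad s^3E(\Gamma^3\mid A,Z).
\end{equation}
\end{example}

In this example the confounding cancels the effect in the outcome regression. The third-moment analogue of $\beta_G$, which is the centered form of the ratio of \citet{kivva}, equals zero for every $s$. The IV and treatment propensities do not depend on $s$ either. Knowing these propensities yields a $\sqrt n$-consistent estimator when \eqref{add} holds and $|\Delta_2|$ is bounded below \citep{sun}. Since $\zeta$ is arbitrary, the proof of Theorem~\ref{th:add} shows that the same knowledge yields no uniform polynomial rate in $\Ma$.

\section{Discussion}\label{sec:dis}

The positive results exchange a condition on selection for a condition on the outcome, and location shifts are unsuitable for binary outcomes. For the upper bounds of Section~\ref{sec:ml}, it is enough that Assumption~\ref{as:shift} hold for the first two conditional moments in Theorem~\ref{th:het} and for the first three in Theorem~\ref{th:add}. The lower bounds show that the remaining moments cannot improve those rates. Procedure 2 requires $\epsilon$, and we have not determined whether a data-driven choice of $h$ attains the same rate. Sharp constants, finite-sample performance and multivalued IVs also remain to be studied.

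\appendix
\section*{Appendix A. Proofs}
\renewcommand{\theequation}{A\arabic{equation}}
\setcounter{equation}{0}

The constants $c$ and $C$ may change from line to line, and $\phi$ is the standard normal density. We use the inequality $\TV(P^n,Q^n)\le\{n\chi^2(P\|Q)/2\}^{1/2}$ and two standard devices. The first is a moment matching bound \citep[see][]{wy}. The second follows the idea of \citet{rr}.

\begin{lemma}\label{lem:gauss}
Let $S_0$ and $S_1$ be independent of $N$ and bounded by $\tau\le1$. If $ES_0^j=ES_1^j$ for $0\le j<m$, then $\chi^2(N+S_0\,\|\,N+S_1)\le C\tau^{2m}$ for an absolute constant $C$.
\end{lemma}

\begin{proof}
Subtract $ES_1$ from both variables. They are now bounded by $2\tau$, their moments below order $m$ still agree, and $ES_1^2\le1$. The density of $N+S_i$ is $\phi(y)E\exp(yS_i-S_i^2/2)=\phi(y)\sum_jE(S_i^j)H_j(y)/j!$, where the Hermite polynomials satisfy $\int H_jH_k\phi=j!\,1(j=k)$. By Jensen's inequality the density of $N+S_1$ is at least $e^{-1/2}\phi$. Hence $\chi^2\le e^{1/2}\sum_{j\ge m}4(2\tau)^{2j}/j!\le4e^{9/2}\tau^{2m}$.
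\end{proof}

\begin{lemma}\label{lem:hide}
Let $P_{x,s}$ be a kernel giving laws of $(Y,A,Z)$, and let $\Pi$ be a distribution for $s$. Partition the covariate space into $J$ cells of equal probability, and draw $S=(S_1,\dots,S_J)$ with independent entries from $\Pi$. Let $P_S$ have conditional law $P_{x,S_j}$ for $x$ in cell $j$, and let $\bar P$ have conditional law $\int P_{x,s}\,d\Pi(s)$. Then $\TV(E_SP_S^n,\bar P^n)\le n^2/J$.
\end{lemma}

\begin{proof}
Given covariates $X_1,\dots,X_n$ in distinct cells, the two conditional laws coincide. Two covariates share a cell with probability at most $n^2/J$.
\end{proof}

\subsection*{Proof of Theorem~\ref{th:id}}

Let $\nu_z$ be the law of $V$ given $Z=z$, and write $\van(d)=\prod_{i<j}(d_j-d_i)$. For points $v_0<\dots<v_k$, let $v^{(j)}$ be the list with $v_j$ removed. We call the signed measure with mass $(-1)^j\van(v^{(j)})$ at $v_j$ \emph{elementary of order $k$}. It annihilates all polynomials of degree less than $k$, as one sees by expanding a Vandermonde-type determinant with a repeated row.

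\subsubsection*{Proof of part (i)}

The means of $\nu_0$ and $\nu_1$ agree, and $\D E(V^2)=\Delta_2$. The two laws are distinct: their supports differ if $\delta\ne0$, and if $\delta=0$ they are the two conditional laws of $A$. A nonzero signed measure on at most $2K$ points cannot annihilate all polynomials of degree less than $2K$. Hence $2\le r\le2K-1$, with $r=2$ exactly when $\Delta_2\ne0$.

For levels $a_1<\dots<a_K$, take $\delta>0$ smaller than every gap. The points $a_1-\delta,a_1,\dots,a_K-\delta,a_K$ are increasing. Let $\nu_1$ and $\nu_0$ be the normalized positive and negative parts of their elementary measure, and set $A=V+\delta Z$. Both arms give positive probability to every level. The moments of $\nu_0$ and $\nu_1$ agree up to order $2K-2$, so $\D E(A)=\delta$ and $r=2K-1$.

\subsubsection*{Proof of part (ii)}

Suppose that $(b,\vartheta)$ and $(b',\vartheta')$ give residuals $\xi$ and $\xi'$ that are each independent of $Z$. Their difference is bounded, so Fubini's theorem gives
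\[
E(\xi-\xi'\mid Z=z)=\int\{P(\xi'\le y)-P(\xi\le y)\}\,dy .
\]
The right side does not depend on $z$. Thus $\vartheta'-\vartheta=-(b'-b)\delta$ and $\xi'=\xi-(b'-b)V$. In particular $b$ determines $\vartheta$. By uniqueness of Fourier transforms, a residual $\xi_b$ is independent of $Z$ with $m(b)\ge k$ if and only if
\begin{equation}\label{eq:fourier}
\D E(V^je^{it\xi_b})=0\qquad\text{for all real $t$ and all }0\le j<k .
\end{equation}

We may assume that $\mathcal B$ contains a point $b_0$. For real $t$, consider the entire function
\[
G_t(u)=\D E\exp(it\xi_{b_0}-iuV).
\]
As $t\to0$, $G_t$ converges locally uniformly to $G_0$, which has a zero of order exactly $r$ at the origin. By Hurwitz's theorem there is a disc about the origin in which $G_t$ has exactly $r$ zeros, counted with multiplicity, for all small $|t|$. For $b\in\mathcal B$ and $j<m(b)$,
\[
G_t^{(j)}\{t(b-b_0)\}=(-i)^j\,\D E(V^je^{it\xi_b})=0 .
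\]
For any finite subset of $\mathcal B$, a small enough $t\ne0$ places the distinct points $t(b-b_0)$ in the disc. Their multiplicities therefore sum to at most $r$.

\subsubsection*{Proof of part (iii)}

We first decompose $\nu_1-\nu_0$. A nonzero, finitely supported signed measure that annihilates polynomials of degree less than $r$ has at least $r$ sign changes. Otherwise some such polynomial would have the sign of the measure throughout its support. Choose $r+1$ support points with alternating signs, orient their elementary measure to match those signs, and subtract the largest multiple that reverses no sign. The remainder annihilates the same polynomials and has smaller support.

By induction, $\nu_1-\nu_0=\sum_{l\ge1}\sigma_l$, a finite sum of multiples of elementary measures of order $r$ whose signs agree with those of $\nu_1-\nu_0$. Consequently
\[
\nu_1=\nu_0\wedge\nu_1+\sum_l\sigma_l^+,\qquad \nu_0=\nu_0\wedge\nu_1+\sum_l\sigma_l^- .
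\]
Let $L$ label the component from which $V$ is drawn, with $L=0$ for the common part. Since $\sigma_l^+$ and $\sigma_l^-$ have equal mass, $L\ind Z$. Define an $r\times r$ matrix $\Lambda$ as follows. If $L=0$, put $\Lambda=0$. If $L=l\ge1$, $\sigma_l$ has support $v_0<\dots<v_r$ and $V=v_j$, put $\Lambda=\Lambda_j=\operatorname{diag}(v^{(j)})$. Let $W$ be an independent Haar-distributed unitary matrix. For $B=\operatorname{diag}(\beta_1,\dots,\beta_r)$ with real entries, define the bounded real outcome
\[
Y_B=-\tr(BW\Lambda W^*).
\]

Suppose first that the $\beta_p$ are distinct. The formula of \citet{hc} and \citet{iz} states that, for real $d_1,\dots,d_r$ that are also distinct and for complex $s\ne0$,
\begin{equation}\label{eq:hciz}
E\exp\big[s\tr\{BW\operatorname{diag}(d)W^*\}\big]=\Big(\prod_{p=1}^{r-1}p!\Big)\frac{\det(e^{s\beta_pd_q})_{p,q=1}^r}{s^{r(r-1)/2}\van(\beta_1,\dots,\beta_r)\van(d)} .
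\end{equation}
Fix $l\ge1$, $t\ne0$ and $p\in\{1,\dots,r\}$. Form the square matrix with rows $(e^{-it\beta_qv_j})_{j=0}^r$ for $q=1,\dots,r$, together with a second copy of row $p$. Its determinant is zero. Expand along the extra row and apply \eqref{eq:hciz}, with $s=-it$, to each minor. After canceling a common nonzero factor, we obtain
\[
\sum_{j=0}^r(-1)^j\van(v^{(j)})\,E\exp\big[it\{-\tr(BW\Lambda_jW^*)-\beta_pv_j\}\big]=0 .
\]
This says that, given $L=l$, the variable $Y_B-\beta_pV$ has the same characteristic function in both arms. The same is true given $L=0$. Hence the entire function
\[
F_{B,t}(b)=\D E\exp\{it(Y_B-bV)\}
\]
vanishes at $\beta_1,\dots,\beta_r$.

Now let $B$ list each prescribed $b_j$ exactly $m_j$ times, and approximate it by matrices $B'$ with distinct entries. Then $F_{B',t}\to F_{B,t}$ locally uniformly, so by Hurwitz's theorem $F_{B,t}$ vanishes at $b_j$ to order at least $m_j$. Differentiating in $b$ gives \eqref{eq:fourier} at $b_j$ with $k=m_j$, first for $t\ne0$ and then for $t=0$ by continuity. Thus $b_j\in\mathcal B$ and $m(b_j)\ge m_j$. Part (ii) forces equality and excludes any other compatible value. \qed

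\subsection*{Proof of Theorem~\ref{th:local}}

\subsubsection*{Proof of part (i)}

The empirical distribution function of $k$ independent observations satisfies $P(\|\hat F-F\|_\infty>t)\le2e^{-2kt^2}$ \citep{massart}. Applying this to $\xi$ in each arm, conditionally on the IV values, proves honesty.

Let $d(b,\vartheta)$ be the population version of $\hat d$. In arm $z$ the residual has distribution function $\sum_aP(Y\le y+ba+\vartheta z,A=a\mid Z=z)$. This is a sum of translates of $K$ fixed subdistribution functions, so $\sup_{b,\vartheta}|\hat d-d|=O_p(n^{-1/2})$. Hence $d=O_p(n^{-1/2})$ uniformly over accepted pairs.

Consider any sequence of pairs along which $d\to0$. If it were unbounded, we could divide the residuals by the norms of the pairs and pass to a subsequential limit. This would give $bA+\vartheta Z\ind Z$ for a unit vector $(b,\vartheta)$. That is impossible for $b=0$, and for $b\ne0$ it implies $\nu_0=\nu_1$. So the sequence is bounded, and by weak convergence its limit points are zeros of $d$. It remains to bound $d$ from below near each of its finitely many zeros.

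Let $(b,\vartheta)$ be a zero and $m=m(b)$. The residual at $(b+u,\vartheta-u\delta+w)$ is $\xi_b-uV-wZ$. Put $v(\xi_b)=E(V^m\mid\xi_b,Z=1)-E(V^m\mid\xi_b,Z=0)$. For smooth $\psi$ with compactly supported derivative, Taylor's theorem gives
\begin{equation}\label{eq:taylor}
\D E\psi(\xi_b-uV-wZ)=-w\,\ell_1(\psi)+\frac{(-u)^m}{m!}\ell_2(\psi)+o(|w|+|u|^m),
\end{equation}
where $\ell_1(\psi)=E\psi'(\xi_b)$ and $\ell_2(\psi)=E\{v(\xi_b)\psi^{(m)}(\xi_b)\}$.

The functional $\ell_2$ is nonzero, because no distributional derivative of a nonzero finite signed measure on $\mathbb R$ vanishes. Next take $\psi'(y)=\chi(y/R)$, with $\chi$ a smooth cutoff equal to one near zero, and let $R\to\infty$. Then $\ell_1(\psi)\to1$ and $\ell_2(\psi)\to0$; for $m=1$ the latter uses $Ev(\xi_b)=\D E(V)=0$. So $\ell_1$ and $\ell_2$ are linearly independent, and there are $\psi_1,\psi_2$ for which the matrix $\{\ell_i(\psi_j)\}$ is invertible. The left side of \eqref{eq:taylor} is at most $d\int|\psi'|$ in absolute value. Therefore $d\ge c(|w|+|u|^m)$ near the zero, which proves the claim.

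\subsubsection*{Proof of part (ii)}

Let $P$ be the given model, $m=m(\beta)$ and $U_0=\xi_y(U)$. Since $E(V^je^{it\xi}\mid Z)=e^{-t^2/2}E(V^je^{itU_0}\mid Z)$, equation \eqref{eq:fourier} shows that $E(V^j\mid Z,U_0)$ does not depend on $Z$ for $j<m$. Put $R=N-uV$, so that
\[
Y=(\beta+u)A+(\theta-u\delta)Z+U_0+R .
\]
Let $q_z(\cdot\mid U_0)$ be the density of $R$ given $(Z=z,U_0)$, and define
\begin{equation}\label{eq:tilt}
\frac{dP^{(u)}}{dP}=\frac{q_0(R\mid U_0)}{q_Z(R\mid U_0)} .
\end{equation}
Under $P^{(u)}$ the law of $(Z,U_0)$ is unchanged, and $R$ has conditional density $q_0$ in both arms. Hence $U_0+R\ind Z$, and $P^{(u)}$ defines a causal model with effect $\beta+u$.

For small $|u|$, Lemma~\ref{lem:gauss} applied given $U_0$ yields $\chi^2(P^{(u)}\|P)\le C|u|^{2m}$. In particular Assumption~\ref{as:rel} is preserved. If $|u|\le cn^{-1/(2m)}$ with $c$ small, the laws of the two samples are within $\alpha$ in total variation. An honest set covers $\beta+u$ with probability at least $1-\alpha$ under $P^{(u)}$, and therefore at least $1-2\alpha$ under $P$. \qed

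\subsection*{Proof of Lemma~\ref{lem:roots}}

For $j=2,3$, let $Q_j(b)$ be the difference between arms of the $j$th conditional central moment of $Y-bA$. With $\xi_c=\xi-E(\xi\mid X)$,
\[
Q_j(b)=\D E\big[\{\xi_c-(b-\beta)(A-\mu_Z)\}^j\big].
\]
By \eqref{eq:ind}, $Q_j(\beta)=0$. Under \eqref{eq:addobs}, also $Q_j'(\beta)=-j\,\D E\{\xi_c^{j-1}(A-\mu_Z)\}=0$. The coefficients of $Q_j$ are smooth functions of $\eta$ on the open set where the four cell probabilities are positive. By \eqref{eq:reg}, $\eta$ stays in a compact subset of that set.

Where $\Delta_2\ne0$,
\[
Q_2(b)/\Delta_2=(b-\beta_G)^2-\{\beta_G^2-\D\Var(Y)/\Delta_2\}.
\]
This proves the identities for $f_1$ and $f_2$, and shows that $\beta=\beta_G$ under \eqref{add}.

The leading coefficient of $Q_3$ is $-\Delta_3$, where
\[
\Delta_3=\D E\{(A-\mu_Z)^3\}=(1-2\mu_1)\Delta_2-2\delta\mu_0(1-\mu_0).
\]
Hence $|\Delta_2|+|\Delta_3|\ge2|\delta|\mu_0(1-\mu_0)\ge c_0^2$. Where $\Delta_3\ne0$, define smooth functions $\lambda,p,q$ of $\eta$ by
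\[
-Q_3(b)/\Delta_3=(b-\lambda)^3-3p(b-\lambda)+2q .
\]
The equations $Q_3'(\beta)=0$ and $Q_3(\beta)=0$ give $p=(\beta-\lambda)^2$ and $q=(\beta-\lambda)^3$. Let $\omega$ be a smooth function of $\Delta_2$ that equals zero for $|\Delta_2|\le c_0^2/4$ and one for $|\Delta_2|\ge c_0^2/2$. Put
\[
g_1=\omega\beta_G+(1-\omega)\lambda,\qquad g_2=(1-\omega)^2p,\qquad g_3=(1-\omega)^3q,
\]
where a term with zero weight is read as zero. In $\Ma$ we have $\beta-g_1=(1-\omega)(\beta-\lambda)$, so the stated identities hold. Each of the five functions is smooth on a neighborhood of the closure of the relevant range of $\eta$. Multiplication by a cutoff equal to one on that compact set completes the construction. \qed

\medskip
Put $e=|\hat\eta(X)-\eta(X)|$. For each of these functions $g$, compact support, Taylor's theorem and \eqref{eq:reg} give
\begin{equation}\label{eq:onestep}
|g(\hat\eta)-g(\eta)|\le Ce,\qquad|E(\tilde g\mid X)-g(\eta)|\le Ce^2,\qquad E(\tilde g^2\mid X)\le C .
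\end{equation}

\subsection*{Proof of Theorem~\ref{th:het}}

\subsubsection*{Proof of part (i)}

By \eqref{eq:onestep}, $\Pn\tilde f_j$ estimates $Ef_j(\eta)$ with root mean squared error at most $C_1\varrho$, for $j=1,2$. With $C=C_1(2/\alpha)^{1/2}$, both errors are at most $C\varrho$ with probability at least $1-\alpha$. On this event the interval covers $\gamma$, because Lemma~\ref{lem:roots} gives $|\gamma-Ef_1(\eta)|\le\{Ef_2(\eta)\}^{1/2}$. By Jensen's inequality the expected half-length is at most $C\varrho+\{Ef_2(\eta)+(C+C_1)\varrho\}^{1/2}$. The claim follows from $\varrho\le2$ and $\varrho^{1/2}\le n^{-1/4}+\epsilon$.

\subsubsection*{Proof of part (ii)}

Let $\gamma_0$ be the ATE under $P_0$ and let $I$ be an honest interval. Its expected length equals $\int P_0(\gamma_0+u\in I)\,du$ \citep{pratt}. It suffices to show that the integrand is at least $1-2\alpha$ both for $|u|\le cn^{-1/4}$ and for $|u|\le c\epsilon$.

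We use the following observation. Suppose that a model satisfies Assumptions~\ref{as:rand} and~\ref{as:shift}, and that in every stratum its $\chi^2$ divergence from $P_0$ is at most $\kappa^2$. Since $E_0(Y^{12}\mid X)$ is bounded, the Cauchy--Schwarz inequality shows that $\eta$ and $E(Y^6\mid X)$ differ from their values under $P_0$ by at most $C\kappa$. Because $c_0'>c_0$ and $M'<M$, the model belongs to $\Mh(\hat\eta,\epsilon)$ once $\kappa$ is at most a small constant times $\epsilon$.

For the first range, apply \eqref{eq:tilt} with densities conditional on $(X,U)$ and with $V=A-\delta(X)Z$. The resulting model has ATE $\gamma_0+u$. By \eqref{add}, $E(V\mid Z,X,U)$ does not depend on $Z$, so Lemma~\ref{lem:gauss} with $m=2$ bounds the divergence in each stratum by $Cu^4$. Take $|u|\le cn^{-1/4}$. Since $\epsilon\ge n^{-1/2}$, the model belongs to $\Mh(\hat\eta,\epsilon)$, and its sample law is within $\alpha$ of $P_0^n$. Thus $P_0(\gamma_0+u\in I)\ge1-2\alpha$.

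For the second range, we write $P_0$ as an exact mixture of models with effect $\beta+u$. Fix a stratum $x$ and label its arms so that $\delta>0$. Put $p_z=P_0(A=1\mid Z=z,X=x,U)$, so that $p_1=p_0+\delta$. Now let $R=N-uA$. Given $(Z=z,U)$, its density is
\[
q_z(y)=(1-p_z)\phi(y)+p_z\phi(y+u)=(1-\delta)q_z^0(y)+\delta q_z^1(y),
\]
where
\[
q_z^0(y)=\frac{(1-p_1)\phi(y)+p_0\phi(y+u)}{1-\delta},\qquad q_z^1(y)=\phi(y+uz).
\]
For $k=0,1$, let $P_x^k$ have density $q_Z^k(R)/q_Z(R)$ with respect to $P_0(\cdot\mid X=x)$. Because $\delta$ does not depend on $U$,
\begin{equation}\label{eq:mix}
\{1-\delta(x)\}P_x^0+\delta(x)P_x^1=P_0(\cdot\mid X=x).
\end{equation}
Under $P_x^k$ we still have $U\ind Z$, and $R+kuZ\ind Z\mid U$. Hence
\[
Y-(\beta+u)A-(\theta-ku)Z=\xi_y(x,U)+R+kuZ
\]
is independent of $Z$, and both components have effect $\beta(x)+u$. Both $q_z^k$ and $q_z$ are convex combinations of $\phi(y)$ and $\phi(y+u)$. The absolute log likelihood ratio is therefore at most $|uR|+u^2/2$, and the $\chi^2$ divergence is at most $Cu^2$ for $|u|\le1$.

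Apply Lemma~\ref{lem:hide} with $\Pi$ uniform on $[0,1]$, taking $P_{x,s}=P_x^1$ if $s\le\delta(x)$ and $P_{x,s}=P_x^0$ otherwise. For $|u|\le c\epsilon$, every $P_S$ belongs to $\Mh(\hat\eta,\epsilon)$ and has ATE $\gamma_0+u$. By \eqref{eq:mix}, $\bar P$ is the observed law of $P_0$. Hence $P_0(\gamma_0+u\in I)\ge1-\alpha-n^2/J$, and we let $J\to\infty$. \qed

\subsection*{Proof of Theorem~\ref{th:add}}

\subsubsection*{Proof of part (i)}

At $X$, put $s=\beta-g_1(\eta)$, $d=g_2(\hat\eta)_++h^2$ and $t=e/h^2$. By Lemma~\ref{lem:roots} and \eqref{eq:onestep},
\[
|d-s^2|\le h^2+Ce,\qquad s^2\le d+Ce,\qquad d\ge h^2 .
\]
These give $|d-s^2|\le Ch^2(1+t)$ and $|s|/d\le C(1+t^{1/2})/h$. Since $h\le2$,
\begin{align*}
\big|E(\tilde g_1+\tilde g_3/d\mid X)-\beta\big|
&\le Ce^2+Ce^2/d+|s|\,|s^2-d|/d\\
&\le C\{h^4t^2+h^2t^2+h(1+t)(1+t^{1/2})\}\le Ch(1+t^2).
\end{align*}
Now $Et^2\le\epsilon^2/h^4\le1$, so the bias of $\hat\gamma$ is at most $Ch$. By \eqref{eq:onestep} its variance is at most $C/(nh^4)$. This is at most $Ch^2$, because $h^6\ge1/n$.

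\subsubsection*{Proof of part (ii)}

In each stratum we use a model $P_s$ from Example~\ref{ex:cusp}, whose regression vector we denote by $\eta_s$. Its cell probabilities are at least $1/8$, $\delta=1/2$, $|\Gamma|\le2$, and $EY^6\to15$ as $s\to0$. So \eqref{eq:reg} holds for small $|s|$. By \eqref{eq:cusp},
\[
|\eta_s-\eta_{-s}|\le C|s|^3,\qquad|\eta_s-\eta_0|\le Cs^2 .
\]

For the term $n^{-1/6}$, take $s=cn^{-1/6}$ and $\hat\eta=\eta_s$. Compare the model that uses $P_s$ in every stratum with the model that uses $P_{-s}$. For small $c$, both have nuisance error at most $n^{-1/2}/2\le\epsilon/2$. Given $(A,Z)$, the variables $s\Gamma$ and $-s\Gamma$ share their first two moments, so Lemma~\ref{lem:gauss} bounds the divergence by $Cs^6$. The sample laws are thus within $1/2$ in total variation, while the ATEs differ by $2s$. The two absolute-error risks of any estimator sum to at least $2s(1-\TV)\ge s$.

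For the term $\epsilon^{1/2}$ we use priors with matching moments, as in \citet{lns}. Fix an integer $k\ge1/\zeta$, so that $k\ge2$. By invertibility of the Vandermonde matrix, some signed measure on $k$ points of $[-1,1]$ has moments $(0,1,0,\dots,0)$ of orders $0,\dots,k-1$. Its normalized positive and negative parts $\Pi_1$ and $\Pi_0$ have equal moments of orders $2,\dots,k-1$, and their means differ by a constant $\kappa_k>0$.

Put $a=c\epsilon^{1/2}$ and $\hat\eta=\eta_0$. Apply Lemma~\ref{lem:hide} with $P_{x,s}=P_{as}$ and with each prior $\Pi_i$. For small $c$, every $P_S$ lies in $\Ma$ and has nuisance error at most $\epsilon/2$. Its ATE is $aJ^{-1}\sum_jS_j$, which has prior standard deviation at most $aJ^{-1/2}$. Under the average law $\bar P_i$ we have $Y=aS'\Gamma+N$, with an independent $S'\sim\Pi_i$. The conditional moments of $aS'\Gamma$ are
\[
a^j\,E(S'^j)\,E(\Gamma^j\mid A,Z).
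\]
They agree under the two priors for $2\le j<k$ by construction, and for $j=1$ because $E(\Gamma\mid A,Z)=0$. Lemma~\ref{lem:gauss} gives
\[
\chi^2(\bar P_0\|\bar P_1)\le C(2c)^{2k}\epsilon^k\le C(2c)^{2k}/n .
\]
For small $c$ and large $J$, the two mixtures of sample laws are within $1/2$ in total variation. The two Bayes risks of any estimator therefore sum to at least $a\kappa_k/2-2aJ^{-1/2}$, which exceeds $a\kappa_k/4$ for large $J$. Taking the larger of the two lower bounds proves the displayed inequality.

All these models have Gaussian noise. To impose \eqref{het}, change $P(U=1)$ in Example~\ref{ex:cusp} to $1/2+\tau$ and keep the equations for $A$ and $Y$. Then \eqref{add} and the effects are unchanged, while $\mu_0+\mu_1=1+3\tau/4$, so $\Delta_2\ne0$. As $\tau\downarrow0$ with $n$ fixed, the sample laws converge in total variation, and $\eta$ and the sixth moments converge, uniformly over the models used. Since $c_0<1/8$, the sixth moments can be taken strictly below $M$, and the nuisance errors were at most $\epsilon/2$, the perturbed models lie in $\Ma(\hat\eta,\epsilon)$ for small $\tau$. The lower bounds persist. \qed

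\begin{thebibliography}{99}\small

\bibitem[Balakrishnan et~al.(2023)]{bkw}
S.~Balakrishnan, E.~H. Kennedy, and L.~Wasserman. The fundamental limits of structure-agnostic functional estimation. arXiv:2305.04116, 2023.

\bibitem[Chernozhukov et~al.(2018)]{dml}
V.~Chernozhukov, D.~Chetverikov, M.~Demirer, E.~Duflo, C.~Hansen, W.~Newey, and J.~Robins. Double/debiased machine learning for treatment and structural parameters. \emph{The Econometrics Journal}, 21:C1--C68, 2018.

\bibitem[Dovonon and Renault(2013)]{dovonon}
P.~Dovonon and E.~Renault. Testing for common conditionally heteroskedastic factors. \emph{Econometrica}, 81:2561--2586, 2013.

\bibitem[Harish-Chandra(1957)]{hc}
Harish-Chandra. Differential operators on a semisimple Lie algebra. \emph{American Journal of Mathematics}, 79:87--120, 1957.

\bibitem[Heinrich and Kahn(2018)]{hk}
P.~Heinrich and J.~Kahn. Strong identifiability and optimal minimax rates for finite mixture estimation. \emph{Annals of Statistics}, 46:2844--2870, 2018.

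\bibitem[Imbens and Rosenbaum(2005)]{ir}
G.~W. Imbens and P.~R. Rosenbaum. Robust, accurate confidence intervals with a weak instrument: Quarter of birth and education. \emph{Journal of the Royal Statistical Society, Series A}, 168:109--126, 2005.

\bibitem[Itzykson and Zuber(1980)]{iz}
C.~Itzykson and J.-B. Zuber. The planar approximation. II. \emph{Journal of Mathematical Physics}, 21:411--421, 1980.

\bibitem[Jin and Syrgkanis(2025)]{jin}
J.~Jin and V.~Syrgkanis. Sharp structure-agnostic lower bounds for general linear functional estimation. arXiv:2512.17341, 2025.

\bibitem[Kang et~al.(2024)]{kang}
H.~Kang, Z.~Guo, Z.~Liu, and D.~Small. Identification and inference with invalid instruments. arXiv:2407.19558, 2024.

\bibitem[Kivva et~al.(2025)]{kivva}
Y.~Kivva, S.~Akbari, S.~Salehkaleybar, and N.~Kiyavash. Causal effect identification in heterogeneous environments from higher-order moments. arXiv:2506.11756, 2025.

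\bibitem[Lepski et~al.(1999)]{lns}
O.~Lepski, A.~Nemirovski, and V.~Spokoiny. On estimation of the $L_r$ norm of a regression function. \emph{Probability Theory and Related Fields}, 113:221--253, 1999.

\bibitem[Lewbel(2012)]{lewbel}
A.~Lewbel. Using heteroscedasticity to identify and estimate mismeasured and endogenous regressor models. \emph{Journal of Business \& Economic Statistics}, 30:67--80, 2012.

\bibitem[Liu et~al.(2020)]{misteri}
Z.~Liu, T.~Ye, B.~Sun, M.~Schooling, and E.~Tchetgen Tchetgen. On Mendelian randomization mixed-scale treatment effect robust identification (MR MiSTERI) and estimation for causal inference. arXiv:2009.14484, 2020.

\bibitem[Massart(1990)]{massart}
P.~Massart. The tight constant in the Dvoretzky--Kiefer--Wolfowitz inequality. \emph{Annals of Probability}, 18:1269--1283, 1990.

\bibitem[Poirier(2017)]{poirier}
A.~Poirier. Efficient estimation in models with independence restrictions. \emph{Journal of Econometrics}, 196:1--22, 2017.

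\bibitem[Pratt(1961)]{pratt}
J.~W. Pratt. Length of confidence intervals. \emph{Journal of the American Statistical Association}, 56:549--567, 1961.

\bibitem[Rigobon(2003)]{rigobon}
R.~Rigobon. Identification through heteroskedasticity. \emph{Review of Economics and Statistics}, 85:777--792, 2003.

\bibitem[Robins and Ritov(1997)]{rr}
J.~M. Robins and Y.~Ritov. Toward a curse of dimensionality appropriate (CODA) asymptotic theory for semi-parametric models. \emph{Statistics in Medicine}, 16:285--319, 1997.

\bibitem[Rotnitzky et~al.(2000)]{rotnitzky}
A.~Rotnitzky, D.~R. Cox, M.~Bottai, and J.~Robins. Likelihood-based inference with singular information matrix. \emph{Bernoulli}, 6:243--284, 2000.

\bibitem[Saengkyongam et~al.(2022)]{hsic}
S.~Saengkyongam, L.~Henckel, N.~Pfister, and J.~Peters. Exploiting independent instruments: Identification and distribution generalization. In \emph{International Conference on Machine Learning}, 2022. arXiv:2202.01864.

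\bibitem[Sun et~al.(2022)]{sun}
B.~Sun, Y.~Cui, and E.~Tchetgen Tchetgen. Selective machine learning of the average treatment effect with an invalid instrumental variable. \emph{Journal of Machine Learning Research}, 23, 2022. arXiv:1907.11882.

\bibitem[Tchetgen Tchetgen et~al.(2021)]{genius}
E.~Tchetgen Tchetgen, B.~Sun, and S.~Walter. The GENIUS approach to robust Mendelian randomization inference. \emph{Statistical Science}, 36:443--464, 2021.

\bibitem[Wu and Yang(2020)]{wy}
Y.~Wu and P.~Yang. Optimal estimation of Gaussian mixtures via denoised method of moments. \emph{Annals of Statistics}, 48:1981--2007, 2020.

\bibitem[Ye et~al.(2021)]{ye}
T.~Ye, Z.~Liu, B.~Sun, and E.~Tchetgen Tchetgen. GENIUS-MAWII: For robust Mendelian randomization with many weak invalid instruments. arXiv:2107.06238, 2021.

\end{thebibliography}
\end{document}
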